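# A Short Proof of a Corrected Optimality Theorem for Dynamic Optimization Flow Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Imer and Başar stated that, in a discounted flow control problem with finite buffers, it is optimal to empty all buffers in one step whenever the marginal buffer penalties dominate the marginal source utilities. We show that the statement is false as printed, because it can pay to overflow a buffer. Under the same hypotheses, we give a short proof that its conclusion holds if and only if an explicit inequality between static optimization problems is satisfied. No further hypothesis is needed if overflow is forbidden, or is penalized like any other backlog.**

## I. Introduction

In optimization based flow control, each source values its transmission rate through a utility function, and the network seeks the rates of largest total utility that its links can carry. This static problem, and decentralized algorithms for it, were studied in [2], [3]. Imer and Başar [1] made the problem dynamic by taking the buffer occupancies as the state and charging a penalty for them at every stage. Their main result, Theorem 3.1 of [1], says that for steep enough penalties the optimal policy solves the static problem, with each capacity reduced by the current backlog. Their argument uses six preliminary lemmas, a partition of the control set, and directional derivatives of an expression involving the value function. We know of no other proof, and of no earlier correction.

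That theorem cannot be proved as printed. Once a buffer is full, further traffic earns utility at no further penalty, and this gives a counterexample with one link and one source. In this paper we keep the hypotheses of [1] and prove its conclusion in exactly the cases in which it is true. The proof rests on one observation: traffic that would remain in a buffer can be removed at a loss of utility no larger than the penalty saved. We do not differentiate the value function, and we use no result of [1] or of dynamic programming theory.

The observation is an instance of exact penalization [4], [5, Prop. 2.4.3], and we claim no novelty for that idea. In static rate control, the closest work is that of Kar, Sarkar and Tassiulas [6], who use an overload penalty whose slope exceeds a bound on the marginal utilities. Kunniyur and Srikant [7] make a penalty exact by tuning it adaptively. The telescoping sum in our last step is the usual verification argument [8]. What we add is the counterexample, the reduction of Bellman's equation to a choice of which buffers to fill, and the resulting necessary and sufficient condition.

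Section II gives the model, the claim of [1] and the counterexample. Section III proves the corrected theorem. Section IV derives conditions that are easy to check, and finds the optimal policy when the claim fails. Section V concludes.

## II. The Control Problem

The model is that of [1]. There are finite sets $\mathcal L$ of links and $\mathcal S$ of sources, and $\mathcal S_l$ is the set of sources that cross link $l$. Link $l$ has capacity $c_l$ and a buffer of size $B_l<\infty$. The state $b$ and the rate vector $x$ range over

$$\mathcal B=\prod_{l\in\mathcal L}[0,B_l],\qquad \mathcal X=\prod_{s\in\mathcal S}[m_s,M_s],$$

where $0\le m_s\le M_s<\infty$. Vectors are compared componentwise. Define the *excess* at link $l$ by

$$e_l(b,x)=\max\Big\{0,\ b_l+\sum_{s\in\mathcal S_l}x_s-c_l\Big\}.$$

The next state $f(b,x)$ has components $f_l(b,x)=\min\{e_l(b,x),B_l\}$. Link $l$ *overflows* if $e_l(b,x)>B_l$.

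Each utility $U_s$ is increasing, concave and differentiable on $[m_s,M_s]$. Each penalty $p_l$ is increasing, convex and differentiable on $[0,\infty)$, with $p_l(0)=0$ and $p_l'(0)>0$, and has a weight $\beta_l>0$. We do not need the strict concavity, strict convexity or equal weights assumed in [1]. Put

$$U(x)=\sum_s U_s(x_s),\qquad P(q)=\sum_l\beta_lp_l(q_l),\qquad r(b,x)=U(x)-P(f(b,x)).$$

The stage reward $r$ is continuous on a compact set, hence bounded. Fix $0<\alpha<1$. A stationary policy $u:\mathcal B\to\mathcal X$ generates the states $b(t+1)=f(b(t),u(b(t)))$ and has the value

$$J_u(b(0))=\sum_{t\ge0}\alpha^t\,r\big(b(t),u(b(t))\big).$$

It is *optimal* if $J_u=J^*:=\sup_{u'}J_{u'}$ on all of $\mathcal B$. Bellman's equation is $TJ=J$, where

$$(TJ)(b)=\sup_{x\in\mathcal X}\big\{r(b,x)+\alpha J(f(b,x))\big\}.$$

The two hypotheses of [1], numbered (4) and (11) there, are

$$B_l\le c_l-\sum_{s\in\mathcal S_l}m_s\qquad\text{for all } l, \tag{H1}$$

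$$\beta_l\,p_l'(0)\ge U_s'(m_s)\qquad\text{for all } l \text{ and all } s\in\mathcal S_l. \tag{H2}$$

Condition (H1) says that the minimum rates leave no excess at any state. Without it, the function $J^+$ below is not defined on all of $\mathcal B$. In [1], condition (H2) is printed with $p_s'(0)$, although penalties are indexed by links. We read it as applying to each link on the route of $s$, as its derivation there requires.

For $A\subseteq\mathcal L$, consider the static problem in which the links of $A$ are ignored:

$$W_A(b)=\max\big\{U(x):\ x\in\mathcal X,\ e_l(b,x)=0\text{ for all }l\notin A\big\}. \tag{1}$$

The feasible set is compact, is nonempty by (H1), and shrinks as $b$ grows. So the maximum exists and is nonincreasing in $b$.

Write $W=W_\emptyset$, and let $u^+(b)$ attain $W(b)$. Thus $u^+(b)$ maximizes $U$ subject to $\sum_{s\in\mathcal S_l}x_s\le c_l-b_l$ for all $l$, which is problem (8)–(9) of [1]. The policy $u^+$ empties all buffers in one step and keeps them empty, so its value is

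$$J^+(b)=W(b)+\frac{\alpha}{1-\alpha}W(0)=W(b)+\alpha J^+(0). \tag{2}$$

Theorem 3.1 of [1] asserts that, with equal weights, (H1) and (H2) imply that $TJ^+=J^+$ and that $u^+$ is optimal. Both conclusions can fail.

**Example 2.1 (Overflow):** Take one link and one source, any $\alpha\in(0,1)$ and any $\beta\ge1$. Let

$$c=3,\quad B=1,\quad m=0,\quad M=(\beta+3)^2-1,\quad U(x)=2\sqrt{1+x},\quad p(q)=q+q^2.$$

Since $U'(0)=p'(0)=1$, all assumptions of [1] hold, however the index in (H2) is read. We have $W(0)=U(3)=4$, so $J^+\le4/(1-\alpha)$. Sending at rate $M\ge15$ fills the buffer from any state, and earns

$$U(M)-\beta p(1)=(2\beta+6)-2\beta=6$$

at every stage. Hence $u^+$ is not optimal. Moreover $(TJ^+)(1)\ge6+\alpha J^+(1)>J^+(1)$. □

The gap in [1] is in the last step of the proof. The marginal utilities are there bounded by a sum of marginal penalties over the congested links that do not overflow. That sum can be empty.

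## III. Solving Bellman's Equation

We first bound the utility that can be gained by exceeding the capacities.

**Lemma 3.1 (Trimming):** *Assume (H1) and (H2). For all $b\in\mathcal B$, $x\in\mathcal X$ and $A\subseteq\mathcal L$,*

$$U(x)\le W_A(b)+\sum_{l\notin A}\beta_l\,p_l\big(e_l(b,x)\big).$$

*Proof:* Start from $x$ and visit the links outside $A$ one at a time. At link $l$, lower the rates of the sources in $\mathcal S_l$, none below its minimum, by a total equal to the present excess of $l$. This is possible by (H1). Rates only decrease, so the amount removed at $l$ is at most $e_l(b,x)$, and links already visited keep zero excess. The final vector is therefore feasible in (1), and its utility is at most $W_A(b)$.

By concavity and (H2), each unit of rate removed at link $l$ costs at most $\beta_lp_l'(0)$ in utility. So the visit to $l$ costs at most $\beta_lp_l'(0)\,e_l(b,x)$. By convexity and $p_l(0)=0$, this is at most $\beta_lp_l(e_l(b,x))$. □

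Let $B^A$ be the state in which the buffers of $A$ are full and all others are empty. The next lemma shows that only these next states matter.

**Lemma 3.2 (Reduction):** *Assume (H1) and (H2). If $J:\mathcal B\to\mathbb R$ is nonincreasing, then*

$$(TJ)(b)=\max_{A\subseteq\mathcal L}\big\{W_A(b)-P(B^A)+\alpha J(B^A)\big\}. \tag{3}$$

*If $A$ attains this maximum, then any $x$ attaining $W_A(b)$ attains $(TJ)(b)$.*

*Proof:* Given $x$, let $q=f(b,x)$ and let $A$ be the set of links that overflow. Then $q_l=B_l$ on $A$ and $q_l=e_l(b,x)$ off $A$, so Lemma 3.1 gives $U(x)-P(q)\le W_A(b)-P(B^A)$. Also $q\ge B^A$, so $J(q)\le J(B^A)$. This proves "$\le$".

Given $A$, let $x$ attain $W_A(b)$ and let $q=f(b,x)$. Then $q\le B^A$, so $P(q)\le P(B^A)$ and $J(q)\ge J(B^A)$. This proves "$\ge$" and the last assertion. □

We can now prove the main result.

**Theorem 3.1:** *Assume (H1) and (H2). The following are equivalent.*

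*(a) $J^+$ solves Bellman's equation on $\mathcal B$.*

*(b) The policy $u^+$ is optimal, that is, $J^*=J^+$.*

*(c) For all $b\in\mathcal B$ and all nonempty $A\subseteq\mathcal L$,*

$$W_A(b)-W(b)\le P(B^A)+\alpha\big[W(0)-W(B^A)\big]. \tag{4}$$

*Proof:* Apply (3) to the nonincreasing function $J^+$. By (2), the term for $A=\emptyset$ equals $J^+(b)$, and inequality (4) says that the term for $A$ is no larger. Hence (a) and (c) are equivalent.

Next, put $\delta(b,x)=r(b,x)+\alpha J^+(f(b,x))-J^+(b)$. Since $\delta(b,u^+(b))=0$, statement (a) says that $\delta\le0$ everywhere. As $J^+$ is bounded, telescoping gives, for every policy $u$,

$$J_u(b(0))=J^+(b(0))+\sum_{t\ge0}\alpha^t\,\delta\big(b(t),u(b(t))\big). \tag{5}$$

If $\delta\le0$ everywhere, then $J_u\le J^+$ for every $u$, which is (b). If $\delta(b,x)>0$ for some pair $(b,x)$, let $u$ equal $x$ at $b$ and agree with $u^+$ elsewhere. Starting from $b$, the sum in (5) has a positive first term and no negative term, so (b) fails. □

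## IV. Consequences of the Solution

Condition (4) compares the gain from ignoring the links of $A$ with the cost of filling their buffers. That cost is the present penalty plus the discounted utility lost in clearing them. With a common weight $\beta$ and all $B_l>0$, condition (4) is a second lower bound on $\beta$, and it is the one missing from [1].

We now give three settings in which (4) need not be checked. In the last two, the theorem of [1] holds with its hypotheses unchanged. Let

$$D_l=\sum_{s\in\mathcal S_l}\big[U_s(M_s)-U_s(m_s)\big].$$

**Corollary 4.1 (Sufficient conditions):** *Assume (H1), (H2) and one of the following.*

*(i) $\beta_lp_l(B_l)\ge D_l$ for every link $l$.*

*(ii) At each state, only rates that cause no overflow are admissible.*

*(iii) The penalty is charged before truncation, so that the stage reward is $r(b,x)=U(x)-\sum_l\beta_lp_l(e_l(b,x))$.*

*Then $J^+$ solves Bellman's equation for the corresponding problem, and $u^+$ is optimal. In fact, from any initial state, $u^+$ earns at least as much as any admissible sequence of rates at every single stage.*

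*Proof:* We claim that $r(b,x)\le W(b)$ for all admissible $x$. In cases (ii) and (iii), this is Lemma 3.1 with $A=\emptyset$.

In case (i), take a maximizer for $W_A(b)$, and set every source that crosses a link of $A$ to its minimum rate. By (H1), the result is feasible for $W(b)$. Therefore

$$W_A(b)-W(b)\le\sum_{l\in A}D_l\le P(B^A),$$

and the claim follows from (3) with $J=0$.

So any admissible sequence earns at most $W(b(0))$ at time $0$, and at most $W(b(t))\le W(0)$ at each later time. The policy $u^+$ is admissible and earns exactly $W(b(0))$ and then $W(0)$. Finally,

$$r(b,x)+\alpha J^+(f(b,x))\le W(b)+\alpha J^+(0)=J^+(b),$$

with equality at $x=u^+(b)$. □

In these three settings, $u^+$ is thus also optimal over every finite horizon and for the average reward, a criterion raised in [1].

The constant $D_l$ in (i) cannot be lowered in general. Take a single link, used by all sources, with $B=c-\sum_sm_s>0$. The worst state in (4) is $b=B$, where $W(B)=U(m)$. So (4) reads

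$$D\le\beta p(B)+\alpha\big[W(0)-U(m)\big],$$

which becomes (i) as $\alpha\to0$.

Lemma 3.2 also solves the original problem when (4) fails.

**Corollary 4.2 (General solution):** *Assume only (H1) and (H2). The finite system*

$$v(C)=\max_{A\subseteq\mathcal L}\big\{W_A(B^C)-P(B^A)+\alpha v(A)\big\},\qquad C\subseteq\mathcal L, \tag{6}$$

*has a unique solution $v$, and*

$$J^*(b)=\max_{A\subseteq\mathcal L}\big\{W_A(b)-P(B^A)+\alpha v(A)\big\}. \tag{7}$$

*An optimal policy selects a set $A$ attaining (7), and then rates attaining $W_A(b)$.*

*Proof:* The right side of (6) is an $\alpha$-contraction in the maximum norm, so $v$ exists and is unique. Call the right side of (7) $J(b)$. This function is bounded and nonincreasing, and $J(B^C)=v(C)$ by (6). By Lemma 3.2, $TJ=J$, and the stated policy attains the supremum in $TJ$.

Identity (5) remains valid when $J$ replaces $J^+$ both there and in the definition of $\delta$. It gives $J_u\le J$ for every $u$, with equality for the stated policy. □

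## V. Conclusions and Open Questions

The hypotheses of [1] make it unprofitable to fill a buffer partly, but they do not make it unprofitable to overflow one. Under those hypotheses, the policy of [1] is optimal exactly when (4) holds, and in every case an optimal policy is given by (6)–(7). Both facts follow from a single trimming argument.

Condition (4) and system (6) range over all subsets of the links, and it would be useful to know for which networks they can be handled efficiently. We have not considered feedback delays, or the convergence of the decentralized algorithms proposed in [1].
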